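\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{Visible Cycles: A Simpler Proof of the\\ Linkage Storage Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A table of linked records can be stored as its margins and a few selected
cells. Cao et al.\ (2026) proved a five-part theorem that says when such
storage is lossless for a family of laws, bounds the loss otherwise, and
certifies when a test needs no extra records. We give a simpler proof of the
whole theorem. One resampling kernel gives both exact sufficiency and the
upper deficiency bound. One inequality for tests gives the lower bound, the
converse to sufficiency, and the record count. One pass through a spanning
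forest identifies the algebraic and statistical criteria with each other.
The proof uses no factorization theorem, data-processing theorem, rational
kernel basis, decoder, or coupling, and it imports no result from the
comparison of experiments. It also gives an explicit loss bound from a single
cycle.
\end{abstract}

\section{Introduction}

Linked records are often kept only in aggregate. A custodian may retain the
row and column totals of a two-way table and pay for a few individual cells.
Whether this is enough depends on the laws that must be told apart.
\citet{cao2026} address the matter in Theorem~1 of their RCShift paper. Its
five parts cover exact storage, minimum cost, approximate storage, record
counts, and full-rank families. How few arguments does this theorem need?

The original proof is the only one we know. It is compact, but it changes
tools from claim to claim. Exact sufficiency comes from the factorization
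criterion, while approximate sufficiency comes from a decoder and a coupling.
The converse passes through a rational kernel basis, while the lower
deficiency bound comes from data processing. Annihilator duality gives the
cost formula, and a computation in a cycle basis gives non-submodularity.

Much of this work overlaps. Exact sufficiency is an upper deficiency bound
with no exceptional cells, provided the kernel resamples a table instead of
recovering it. The converse is the lower bound applied to one cycle. The
forest argument, which the statement calls for in any case, can also replace
the duality and integrality arguments. For a stored set $S$, the exact theory
then becomes one loop of implications,
\[
\begin{array}{ccc}
\text{row-span criterion}&\Longrightarrow&\text{dual criterion}\\[2pt]
\Uparrow&&\Downarrow\\[2pt]
S\text{ meets every visible cycle}&\Longleftarrow&\text{Blackwell equivalence.}
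\end{array}
\]

Our contributions are as follows.
\begin{enumerate}
\item \textbf{One kernel and one test inequality.} We derive the exact and
approximate statistical claims from the same two finite-sum estimates.
\item \textbf{One forest argument.} We close the loop above with a spanning
forest. Non-submodularity can then be read off a $2\times3$ table.
\item \textbf{Explicit witnesses.} The same steps show that an inexact set
already fails with at most as many records as the shorter side of the table.
They also weaken the forest hypothesis in the upper bound.
\end{enumerate}

\section{Related Work}

\paragraph{Partial-linkage storage.}
The theorem, its definitions, and the idea of cycle directions visible to a
likelihood-ratio family belong to \citet{cao2026}. After their proof, they
observe that exactness amounts to balance of the unstored gain graph. Our
cycle condition is that observation, which we move to the center of the
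argument. We also keep their likelihood-ratio formula, their event that no
record is exceptional, their rescaling of a test, and their dimension count.

\paragraph{Cycles and potentials.}
Alternating cycles are the standard moves between tables with equal margins
\citep{diaconis1998,aoki2005}. Normalizing edge labels along a spanning forest
is the classical way to test balance of signed and gain graphs
\citep{harary1953,zaslavsky1989}. We use that normalization and prove it in
the form needed.

\paragraph{Sufficiency and experiment comparison.}
Regenerating data from a parameter-free conditional law is the usual
operational meaning of sufficiency \citep{halmos1949,bahadur1954}. Doing so
after a small change of the laws is the idea behind the insufficiency of
\citet{lecam1974}. Passing a test through a kernel is the easy half of the
randomization criterion \citep{blackwell1953,lecam1964}. That tests detect a
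failure of sufficiency is known from \citet{pfanzagl1974}, and that they
determine the deficiency for two laws from \citet{torgersen1970}.
\citet{deheide2026} gives a finite proof, through relative entropy, that
exact simulation forces sufficiency. We get the instance we need from the
lower bound that the theorem already asserts.

Each device below is therefore classical. What we add is an arrangement in
which three of them prove the entire theorem. None of the cited results is
used as a premise.

\section{Problem Formulation and the Three-Step Proof}

We follow the notation of \citet{cao2026}, so that the two statements can be
compared part by part.

\paragraph{Observation model.}
The cells of a table are the edges of a finite bipartite graph
$G=(\mathcal Y\cup\mathcal F,E)$. Nonempty sets $\Theta_0$ and $\Theta_1$,
possibly infinite, index the null and alternative laws $P_\theta$ on $E$.
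Each law gives positive mass to every cell. A \emph{table of size $t\geq1$} is
a vector $n\in\mathbb Z_+^E$ with total $t$. The table of $t$ independent
records has the multinomial law $P_\theta^t$, and these laws form the full
experiment $\mathcal E_t$.

For $S\subseteq E$, the matrix $A_S$ has a \emph{margin row} for each vertex,
which is the indicator of the incident edges. It also has a \emph{counter
row} for each $e\in S$, which is the indicator of $e$. The stored experiment
$\mathcal E_t^S$ reports $A_Sn$, with law $P_{\theta,S}^t$. A \emph{fiber} is
the set of tables with a given stored value. Two experiments are
\emph{Blackwell equivalent} if each is the image of the other under a Markov
kernel that does not depend on $\theta$. Call $S$ \emph{family-exact} if
$\mathcal E_t^S$ and $\mathcal E_t$ are Blackwell equivalent for all $t$.
Given cell costs $c_e\geq0$, let $b_{\rm task}$ be the least total cost of a
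family-exact set.

\paragraph{Decision target.}
A test is a $[0,1]$-valued function $\phi$ of the observation, and $P\phi$ is
its mean under $P$. Its size is the supremum of this mean over $\Theta_0$, and
its power is the infimum over $\Theta_1$. Fix $0<\alpha<\beta<1$. The maximin
envelope $\Pi_{\mathcal E,t}(\alpha)$ is the supremum of the powers of tests
on $\mathcal E_t$ of size at most $\alpha$. The record count
$K_{\mathcal E}(\alpha,\beta)$ is the least $t$ at which the envelope is at
least $\beta$, or $\infty$ if there is none. The same definitions apply to
$\mathcal E^S$. A stored test is also a full test, so
\begin{equation}
\Pi_{\mathcal E^S,t}\leq\Pi_{\mathcal E,t},
\qquad K_{\mathcal E^S}\geq K_{\mathcal E}.
\label{eq:coarse}
\end{equation}

\paragraph{Loss bounds.}
For laws $P,Q$ on a finite set and $c\geq0$, put
\begin{equation}
D_c(P\|Q):=\sum_x[P(x)-cQ(x)]_+=\max_\phi\,(P\phi-c\,Q\phi).
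\label{eq:hockey}
\end{equation}
The indicator of $\{P>cQ\}$ attains the maximum. The case $c=1$ is the total
variation distance. The \emph{error} of a kernel $T$ from stored values to
tables is $\sup_\theta\|TP_{\theta,S}^t-P_\theta^t\|_{\rm TV}$. The reverse
deficiency $\epsilon_{S,t}$ is the infimum of the errors of all kernels. Fix
a reference parameter $\star\in\Theta_0\cup\Theta_1$ and set
\begin{gather*}
\Delta_{\theta,c}(S,t):=D_c(P_\theta^t\|P_\star^t)
 -D_c(P_{\theta,S}^t\|P_{\star,S}^t),\\
L_{S,t}:=\sup_{\theta,c}\frac{\Delta_{\theta,c}(S,t)}{1+c},
\qquad
U_{S,t}:=\min_R\,\sup_\theta\,\{1-(1-P_\theta(R))^t\}.
\end{gather*}
The minimum is over $R\subseteq E\setminus S$ for which $G-(S\cup R)$ is a
forest.

\paragraph{Visible cycles.}
Let $g_\theta=\log(P_\theta/P_\star)\in\mathbb R^E$, and let $\mathcal L$ be
the real span of these vectors. The multinomial formula gives
\begin{equation}
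P_\theta^t(n)=\exp\langle g_\theta,n\rangle\;P_\star^t(n).
\label{eq:lr}
\end{equation}
On $\mathcal C=\ker A_\varnothing$, let $r_e$ be the coordinate functional at
$e$. Let $\mathcal R_S$ be the span of the $r_e$ with $e\in S$, and let
$\mathcal W=\{\langle g,\cdot\rangle|_{\mathcal C}:g\in\mathcal L\}$.

Taking alternate edges splits a cycle of $G$ into two matchings. Their
indicators $n^+$ and $n^-$ are tables with equal size and equal margins. If
the cycle avoids $S$, then $A_Sn^+=A_Sn^-$. Call the cycle \emph{visible} if
$\langle g_\theta,n^+-n^-\rangle\neq0$ for some $\theta$. A
\emph{feedback-edge set} is a set that meets every cycle.

\begin{theorem}[{\citealp[Theorem~1]{cao2026}}]
\label{thm:main}
In this setting, five assertions hold.
\begin{enumerate}
\item \textbf{Row-span criterion.} A set $S$ is family-exact if and only if
$\mathcal L\subseteq\operatorname{rowspan}(A_S)$. In that case the stored and
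full experiments have equal envelopes and equal record counts.

\item \textbf{Dual criterion.} A set $S$ is family-exact if and only if
$\mathcal W\subseteq\mathcal R_S$. Thus
$b_{\rm task}=\min\{\sum_{e\in S}c_e:\mathcal W\subseteq\mathcal R_S\}$. The
function $q(S)=\dim(\mathcal W\cap\mathcal R_S)$ is monotone. It can vanish on
two single counters and be positive on the pair, so in general it is neither
additive nor submodular.

\item \textbf{Loss bounds.} For all $S$ and $t$,
$L_{S,t}\leq\epsilon_{S,t}\leq U_{S,t}$.

\item \textbf{Record count.} Let $t_\star=K_{\mathcal E}(\alpha,\beta)$ be
finite and let $u\geq\epsilon_{S,t_\star}$. Let $\phi_\star$ be a test on
$\mathcal E_{t_\star}$ of size at most $a_0$ and power at least $b_0$. Put
$\gamma(u)=\alpha/\max\{\alpha,a_0+u\}$. If $\gamma(u)(b_0-u)\geq\beta$, then
$K_{\mathcal E^S}(\alpha,\beta)=t_\star$.

\item \textbf{Full rank.} Suppose $\mathcal W=\mathcal C^\ast$, and let
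$\ell=\dim\mathcal C$. A set that satisfies the row-span criterion has at
least $\ell$ cells. Feedback-edge sets of size $\ell$ exist and satisfy the
criterion, so $b_{\rm task}=\ell$ under unit costs.
\end{enumerate}
\end{theorem}

Our $\gamma(u)$ is the original factor $\gamma_S(w,u)$ with its two cases
merged. The original Part~3 carries a proviso about evaluating the bounds,
which the inequalities do not need.

\begin{proof}
We prove two estimates and use them to show that these conditions on $S$ are
equivalent:
\[
\begin{array}{ll}
\text{(i) }\ \mathcal L\subseteq\operatorname{rowspan}(A_S),\qquad&
\text{(ii) }\ \mathcal W\subseteq\mathcal R_S,\\[2pt]
\text{(iii) }\ S\text{ is family-exact},&
\text{(iv) }\ S\text{ meets every visible cycle}.
\end{array}
\]

\noindent\textbf{Step 1. Resampling a table.}
Suppose $S\cup R$ satisfies (ii). For a stored value $z$, let $X_z$ consist of
the tables in its fiber that vanish on $R$. The difference of two such tables
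lies in $\mathcal C$ and vanishes on $S\cup R$, so it is orthogonal to every
$g_\theta$. By \eqref{eq:lr}, the law $T(\cdot\mid z):=P_\theta^t(\cdot\mid
X_z)$ does not depend on $\theta$. Choose $T(\cdot\mid z)$ arbitrarily if
$X_z$ is empty. For $n\in X_z$,
\[
(TP_{\theta,S}^t)(n)\geq P_{\theta,S}^t(z)\,T(n\mid z)
\geq P_\theta^t(X_z)\,T(n\mid z)=P_\theta^t(n).
\]
Only tables with a record in $R$ can lose mass. Hence
\begin{equation}
\|TP_{\theta,S}^t-P_\theta^t\|_{\rm TV}\leq1-(1-P_\theta(R))^t
\quad\text{for all }\theta.
\label{eq:resample}
\end{equation}

\noindent\textbf{Step 2. Transferring a test.}
Let $T$ be any kernel with error at most $\eta$. A full test $\phi$ gives the
stored test $\psi(z)=\sum_nT(n\mid z)\phi(n)$, whose mean is
$(TP_{\theta,S}^t)\phi$. Hence
\begin{equation}
|P_{\theta,S}^t\psi-P_\theta^t\phi|\leq\eta\quad\text{for all }\theta.
\label{eq:transfer}
\end{equation}
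Applied to the maximizing test in \eqref{eq:hockey}, this gives
$\Delta_{\theta,c}(S,t)\leq(1+c)\eta$. Therefore $L_{S,t}\leq\epsilon_{S,t}$.

\medskip
\noindent\textbf{Step 3. Closing the loop.}

(i)$\Rightarrow$(ii). Restriction to $\mathcal C$ sends each margin row to
zero and the counter row of $e$ to $r_e$.

(ii)$\Rightarrow$(iii). Take $R=\varnothing$ in \eqref{eq:resample}. The map
$A_S$ is the kernel in the other direction.

(iii)$\Rightarrow$(iv). Suppose a visible cycle avoids $S$. Its tables
$n^\pm$, of size $t$ say, share a fiber and have different ratios
$P_\theta^t/P_\star^t$ for some $\theta$. For $c$ strictly between these
ratios, $P_\theta^t-cP_\star^t$ takes both signs on that fiber. The positive
part of a sum is at most the sum of the positive parts, strictly so when both
signs occur. Summing over fibers gives $\Delta_{\theta,c}(S,t)>0$. By Step~2,
$\epsilon_{S,t}>0$, so (iii) fails.

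(iv)$\Rightarrow$(i). Choose a maximal forest $H$ in $G-S$ and root each of
its trees. Start from $g_\theta$ and visit the non-root vertices, parents
before children. At each vertex, subtract the multiple of its margin row that
zeroes the edge to its parent. Forest edges zeroed earlier are untouched.
Then zero the cells of $S$ with counter rows. The remainder $g'$ vanishes on
$H\cup S$. Any other edge $e$ closes a cycle with $H$. This cycle avoids $S$,
so it is not visible and $A_Sn^+=A_Sn^-$. Thus
\[
\pm g'(e)=\langle g',n^+-n^-\rangle=\langle g_\theta,n^+-n^-\rangle=0.
\]
So $g'=0$, and $g_\theta$ lies in the row span. The five parts now follow.

\medskip
\emph{Part 1} is (i)$\Leftrightarrow$(iii). The envelopes, and hence the
record counts, agree by \eqref{eq:coarse} and by \eqref{eq:transfer} with
$\eta=0$.

\emph{Part 2} is (ii)$\Leftrightarrow$(iii), and $q$ is monotone because
$\mathcal R_S$ is. On $E=\{0,1\}\times\{0,1,2\}$, take two laws: the uniform
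law and the law that doubles the relative weight of cell $00$. The visible
cycles are $\{00,01,11,10\}$ and $\{00,02,12,10\}$. Here $\dim\mathcal W=1$,
so $q$ is the indicator of (ii), hence of (iv). Thus $q(\{01\})=q(\{02\})=0$
and $q(\{01,02\})=1$.

\emph{Part 3.} Step~2 is the lower bound. If $G-(S\cup R)$ is a forest, then
$S\cup R$ satisfies (iv), hence (ii), and \eqref{eq:resample} gives the upper
bound.

\emph{Part 4.} For each $\eta>u$, some kernel has error at most $\eta$ and
transfers $\phi_\star$ to a stored test $\psi$. By \eqref{eq:transfer}, the
test $\gamma(\eta)\psi$ has size at most $\alpha$ and power at least
$\gamma(\eta)(b_0-\eta)$. Letting $\eta\downarrow u$ gives
$\Pi_{\mathcal E^S,t_\star}(\alpha)\geq\beta$. Now use \eqref{eq:coarse}.

\emph{Part 5.} Condition (ii) reads $\mathcal R_S=\mathcal C^\ast$, which
forces $|S|\geq\ell$. The coordinate functionals span $\mathcal C^\ast$, so
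some $\ell$ cells index a basis. These cells meet every cycle, since a basis
cannot vanish on the nonzero vector $n^+-n^-\in\mathcal C$. Every
feedback-edge set satisfies (iv), hence (i).
\end{proof}

\section{Comparing the Two Proofs}

\paragraph{Shared arguments.}
Table~\ref{tab:compare} lists the tools of the original proof and the step
that takes over from each. The main saving is in Step~1. A decoder must return
the true table, so it needs an acyclic set of unknown cells. It cannot prove
Part~1, where invisible cycles may remain. Resampling only has to return the
right law, so it serves both Part~1 and Part~3.

\begin{table}[ht]
\centering
\small
\begin{tabular}{@{}lll@{}}
\toprule
Task & Tools in \citet{cao2026} & Here\\
\midrule
Exact sufficiency & Factorization criterion & Step 1\\
Upper bound & Leaf-elimination decoder, coupling & Step 1\\
\addlinespace
Lower bound & Data processing, perturbation bound for $D_c$ & Step 2\\
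Unequal ratios rule out equivalence & Equivalence implies sufficiency (tacit) & Step 2\\
Record count & Emulation by an optimal kernel & Step 2\\
\addlinespace
Two tables with unequal ratios & Rational kernel basis, integer scaling & Step 3\\
Row-span and dual criteria & Annihilator duality, twice & Step 3\\
Non-submodularity & Coordinates in a cycle basis & Step 3\\
\bottomrule
\end{tabular}
\caption{Eight tasks and the three steps on which they now rest.}
\label{tab:compare}
\end{table}

\paragraph{Removed prerequisites.}
The two printed proofs are of similar length, but ours includes everything it
uses beyond basic linear algebra and finite probability. The original quotes
the factorization criterion and two properties of $D_c$. It also relies on two
true facts that it leaves unstated. Its converse stops at two tables with
unequal likelihood ratios, which rules out Blackwell equivalence only through
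the theorem that equivalence implies sufficiency. Its Part~4 uses a kernel
that attains the deficiency when $u=\epsilon_{S,t_\star}$, which calls for
compactness. Inequality~\eqref{eq:transfer} removes the need for both.

\section{Explicit Finite-Sample Witnesses}

This section records by-products. Theorem~\ref{thm:main} does not depend on
them.

\paragraph{Loss from one cycle.}
Let a cycle of length $2k$ avoid $S$. Fix $\theta$ and write
$p_\pm=P_\theta^k(n^\pm)$ and $s_\pm=P_\star^k(n^\pm)$. For
$c=(p_++p_-)/(s_++s_-)$, the function $P_\theta^k-cP_\star^k$ takes opposite
values at $n^+$ and $n^-$, of magnitude
$\delta=|p_+s_--p_-s_+|/(s_++s_-)$. These values cancel in the sum over their
fiber but add $\delta$ to the sum of positive parts. Hence
$\Delta_{\theta,c}(S,k)\geq\delta$, and Step~2 gives
\begin{equation}
\epsilon_{S,k}\geq\frac{|p_+s_--p_-s_+|}{p_++p_-+s_++s_-}.
\label{eq:cycle}
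\end{equation}

\paragraph{The seven-edge example.}
\citet{cao2026} study the cells $00,01,10,11,12,21,22$ under the laws
\[
P_\star=(8,16,16,8,8,1,8)/65,\qquad P_\theta=(16,8,8,16,16,1,8)/73.
\]
The graph has three cycles. The square $\{00,01,11,10\}$ and the hexagon
$\{00,01,21,22,12,10\}$ are visible, and the square $\{11,12,22,21\}$ is not.
By (iv), the family-exact singletons are $00$, $01$, and $10$. For $S=\{22\}$,
the first square has $(p_+,p_-)=(512,128)/73^2$ and
$(s_+,s_-)=(128,512)/65^2$. Then \eqref{eq:cycle} gives
$\epsilon_{\{22\},2}\geq384/(73^2+65^2)=192/4777$. Both conclusions match
theirs.

\begin{corollary}[Small witnesses and smaller exception sets]
If $S$ is not family-exact, then $\epsilon_{S,k}>0$ for some
$k\leq\min\{|\mathcal Y|,|\mathcal F|\}$. If $S\cup R$ meets every visible
cycle, then $\epsilon_{S,t}\leq\sup_\theta\{1-(1-P_\theta(R))^t\}$ for all
$t$, even when $G-(S\cup R)$ has cycles.
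\end{corollary}

\begin{proof}
A set that is not family-exact misses a visible cycle, of length $2k$ say.
This cycle has $k$ vertices on each side, and it makes the right side of
\eqref{eq:cycle} positive for some $\theta$. In the second claim, $S\cup R$
satisfies (iv), hence (ii), so \eqref{eq:resample} applies.
\end{proof}

\section{Discussion and Limitations}

\paragraph{Use of the hypotheses.}
Strict positivity makes the logarithms and conditional laws well defined and
gives the tables $n^\pm$ positive probability. Bipartiteness lets each cycle
split into two matchings. The parameter sets need no finiteness or topology.

\paragraph{Scope.}
The simplification lies in the number of separate arguments and
prerequisites. It introduces no new general principle about sufficiency, and
it does not make a cheapest exact set easier to find. The numerical record
counts and the scheduling study of \citet{cao2026} lie outside their
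Theorem~1, and we do not revisit them.

\section{Reproducibility Statement}

No step relies on machine computation. The examples can be checked by hand
from the laws given in the text.

\section{Conclusion}

All five parts of the linkage storage theorem follow from resampling a table,
transferring a test, and normalizing along a forest. A stored set is exact
precisely when it meets every visible cycle. When it misses one, the two
matchings of that cycle exhibit the loss.

\begin{thebibliography}{99}

\bibitem[Aoki and Takemura(2005)]{aoki2005}
Aoki, S.; and Takemura, A. 2005. Markov chain Monte Carlo exact tests for
incomplete two-way contingency tables. \emph{Journal of Statistical
Computation and Simulation} 75: 787--812.

\bibitem[Bahadur(1954)]{bahadur1954}
Bahadur, R.~R. 1954. Sufficiency and statistical decision functions.
\emph{Annals of Mathematical Statistics} 25: 423--462.

\bibitem[Blackwell(1953)]{blackwell1953}
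Blackwell, D. 1953. Equivalent comparisons of experiments. \emph{Annals of
Mathematical Statistics} 24: 265--272.

\bibitem[Cao et~al.(2026)]{cao2026}
Cao, S.; Chen, R.; Zhang, Z.; Cao, R.; Zhang, S.; Dang, L.; Zhang, J.; and
Dan, T. 2026. RCShift: Certifying when partial linkage suffices for
finite-sample decisions. arXiv:2609.26207.

\bibitem[de~Heide(2026)]{deheide2026}
de~Heide, R. 2026. Statistical reduction before the target is known: two
boundary results. arXiv:2609.05286.

\bibitem[Diaconis and Sturmfels(1998)]{diaconis1998}
Diaconis, P.; and Sturmfels, B. 1998. Algebraic algorithms for sampling from
conditional distributions. \emph{Annals of Statistics} 26: 363--397.

\bibitem[Halmos and Savage(1949)]{halmos1949}
Halmos, P.~R.; and Savage, L.~J. 1949. Application of the Radon--Nikodym
theorem to the theory of sufficient statistics. \emph{Annals of Mathematical
Statistics} 20: 225--241.

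\bibitem[Harary(1953)]{harary1953}
Harary, F. 1953. On the notion of balance of a signed graph. \emph{Michigan
Mathematical Journal} 2: 143--146.

\bibitem[Le~Cam(1964)]{lecam1964}
Le~Cam, L. 1964. Sufficiency and approximate sufficiency. \emph{Annals of
Mathematical Statistics} 35: 1419--1455.

\bibitem[Le~Cam(1974)]{lecam1974}
Le~Cam, L. 1974. On the information contained in additional observations.
\emph{Annals of Statistics} 2: 630--649.

\bibitem[Pfanzagl(1974)]{pfanzagl1974}
Pfanzagl, J. 1974. A characterization of sufficiency by power functions.
\emph{Metrika} 21: 197--199.

\bibitem[Torgersen(1970)]{torgersen1970}
Torgersen, E.~N. 1970. Comparison of experiments when the parameter space is
finite. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und Verwandte
Gebiete} 16: 219--249.

\bibitem[Zaslavsky(1989)]{zaslavsky1989}
Zaslavsky, T. 1989. Biased graphs. I. Bias, balance, and gains. \emph{Journal
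of Combinatorial Theory, Series B} 47: 32--52.

\end{thebibliography}

\end{document}
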